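# The price of imprecise types in budgeted rewards for user generated contents

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Tang, Wang, Xiao and Yang find the best anonymous, independent reward function for a website that has a hard budget and knows the exact types of its $n$ users, whose costs are linear. We determine how much of this optimum remains when each type is known only within a factor $r>1$. Let $K$ be the budget divided by the cost of one full-effort post. For fixed $r$ and $1\le K\le n/2$, the best reward function that cannot overspend loses a factor
$$\Theta\Big(\exp\sqrt{2\ln r\,\ln (n/K)}\Big)$$
in the worst case. For $K\le1$ we give the worst-case loss exactly. Arbitrarily small errors therefore cause unbounded loss, even on instances where the proportional mechanism is nearly optimal. If the error is a common log-uniform shock and the website maximizes expected output under the same hard budget, the worst-case loss is $(1+o(1))(1-1/r)\ln n$ for fixed $r$ and $K$.

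## 1 Introduction

Video platforms, question-and-answer forums and other user-generated-content (UGC) websites often pay users for good posts out of a budget fixed in advance. The right payment rule depends on the users' abilities, or *types*, which the website can only estimate. This paper studies the cost of errors in those estimates.

A payment rule can be competitive or independent. Under a competitive rule, a user's reward depends on what the others post. Examples are the proportional and rank-order mechanisms studied by Ghosh and McAfee [6] and Ghosh and Hummel [5]. Xia et al. [11] study equilibria of such rules for users with linear costs and different maximum qualities, which is the model we use. For binary participation in large markets, Anagnostides et al. [1] obtain a competitive rule with price of anarchy $2+o(1)$ that uses no cost information.

Under an independent rule, the website announces one function from quality to reward, and each user can ignore everybody else. Chen et al. [3] compute the function that maximizes the total quality, called the *gross product*, in $O(n\log n)$ time. They also show that it can beat the proportional mechanism by any factor. Their later paper [4] treats more general costs and reaches the same comparison. In both papers the types, or their distribution, are an exact input. This leads to our question:

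*How much of the optimal gross product can an independent rule keep if the types are known only approximately?*

The answer can be an arbitrarily small fraction, however small the error. Suppose that each type is known within a factor $r=e^\delta>1$ and that the budget covers the cost of $K$ full-effort posts. In the model of [3] we prove the following.

- The comparison with the proportional mechanism can be reversed. For every $r$, $K$ and $\epsilon$, there is an instance on which the proportional mechanism obtains a $1-\epsilon$ fraction of the optimum in every pure equilibrium, while no reward function that always respects the budget guarantees more than an $\epsilon$ fraction (Theorem 1).
- The worst-case loss over all budgets equals the value of an explicit problem about integer sequences. Every $K\le1$ attains it (Theorem 3).
- For fixed $r$ and $1\le K\le n/2$, the worst-case loss is $\Theta(\exp\sqrt{2\delta\ln(n/K)})$ (Theorem 4 and Corollary 1).
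- Averaging the gross product over a common log-uniform shock still leaves a worst-case loss of $(1+o(1))(1-1/r)\ln n$, for fixed $r$ and $K$ (Theorem 5).

The bounds are also close at finite sizes. For $n=10^9$ and $K=10^3$, the worst-case loss lies between $1.67$ and $1.72$ when $r=1.01$, and between $4.5$ and $5.2$ when $r=1.1$.

The intuition has classical sources. Weitzman [10] shows that fixing a price can be costly when supply is uncertain and very elastic. Green and Stokey [7] show that tournaments outperform independent contracts under a sufficiently diffuse common shock. In our setting an arbitrarily small shock suffices, and we find the size of the resulting gap.

Other work shows that uncertainty about types need not be expensive. Madarász and Prat [8] show that a seller with a slightly misspecified model can adjust her menu so that her loss vanishes with the misspecification. Our lower bound rules out a multiplicative guarantee of this kind that is uniform in $n$ in the present model. Balkanski and Hartline [2] meet a hard budget with posted prices by approaching agents in sequence until the money runs out. An independent rule cannot do this. We know of no earlier bound on the loss studied here.

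### 1.1 Our Techniques

We use the standard decomposition of a monotone allocation into thresholds, in the spirit of Myerson [9]. A reward function becomes a stack of *layers*. A layer with threshold $t$ buys the same amount of quality, at unit price $1/t$, from every agent whose type is at least $t$. Let $N(t)$ count the agents whose lowest possible type is at least $t$. The website can rely on only $N(t)$ agents taking the layer, but it must reserve money for $N(t/r)$ of them.

Lowering a threshold by a factor $r^j$ raises the price by $r^j$, and it may reduce the share of the reserve that is wasted. The hard instance balances these two effects at every threshold. Its types follow a discretized log-normal tail, which explains the square root in the exponent.

For the matching upper bound, we move each layer of the full-information optimum down to a threshold where $N$ grows slowly, and we thin the layer so that it stays within the agents' abilities. To obtain the dependence on $K$, we iterate a dual constraint of the program with errors and turn it into a dual solution of the program without errors.

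## 2 Preliminaries

There are $n$ agents. An agent of type $\tau>0$ chooses a quality $x\in[0,\tau]$ at cost $Cx/\tau$, and the website has budget $B$. We measure money in units of $C$, so the cost is $x/\tau$ and the budget is $K=B/C>0$.

A *reward function* is a map $f:[0,\infty)\to[0,\infty)$ under which every type $\tau$ has a *best response*, that is, a maximizer of $f(x)-x/\tau$ over $[0,\tau]$. We do not assume that $f$ is monotone or continuous.

For a known type profile $q$, let $\mathrm{OPT}(q,K)$ be the largest gross product $\sum_i x_i$ over reward functions and best responses with $\sum_i f(x_i)\le K$. By [3, Theorem 2], if $q_1\le\dots\le q_n$, this optimum is attained by a step function and equals the value of
$$
\begin{aligned}
\text{maximize}\quad&\sum_{i=1}^n x_i\\
\text{subject to}\quad&0=x_0\le x_1\le\dots\le x_n,\qquad x_i\le q_i\quad(1\le i\le n),\\
&\sum_{i=1}^n (x_i-x_{i-1})\frac{n-i+1}{q_i}\le K.
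\end{aligned}\tag{1}
$$
We have rewritten their budget constraint by summation by parts.

From now on $q$ is an estimate. Given $r\ge1$, a true profile $\tau$ is *consistent* if $q_i\le\tau_i\le rq_i$ for all $i$. Outside Section 4 we assume $r>1$, and we write $\delta=\ln r$.

**Definition 1 (Safe reward function).** A reward function is *safe* if its total payment is at most $K$ for every consistent profile and every choice of best responses. Its *guarantee* is the infimum of its gross product over consistent profiles, with ties resolved in favor of the website. The supremum of the guarantees of safe functions is $\mathrm{ROB}_r(q,K)$.

**Definition 2 (Loss).** The worst-case loss is
$$\Lambda(n,K,r)=\sup_{q\in(0,\infty)^n}\frac{\mathrm{OPT}(q,K)}{\mathrm{ROB}_r(q,K)}.$$

Section 4 shows that every consistent $\tau$ satisfies
$$\mathrm{OPT}(q,K)\le\mathrm{OPT}(\tau,K)\le r\,\mathrm{OPT}(q,K).\tag{2}$$
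Thus $\mathrm{OPT}(q,K)$ is exactly what a website that learns the true profile can guarantee. Comparing with $\mathrm{OPT}(\tau,K)$ profile by profile would give a loss between $\Lambda$ and $r\Lambda$.

Anonymity is essential to the problem. A website that could address agents separately would take an optimal solution of (1) and offer agent $i$ the reward $x_i/q_i$ for reaching quality $x_i$. It would lose nothing.

## 3 Comparison with the Proportional Mechanism

The proportional mechanism pays agent $i$ the amount $Kx_i/\sum_j x_j$, and pays nothing if all qualities are zero. As in [3], we evaluate it at pure Nash equilibria of the game in which the agents know the true profile. Such equilibria exist for $n\ge2$ [11, Theorem 1]. The website itself needs no information to run the mechanism.

Proofs that do not follow their statements are in the appendices.

**Theorem 1.** *For every $r>1$, $K>0$ and $\epsilon\in(0,1)$, there is a profile $q$ with the following properties.*

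*(i) For every reward function $f$, all best responses $x$ at the profile $q$, and all best responses $x'$ at the profile $rq$,*
$$\frac{\sum_i x_i}{\mathrm{OPT}(q,K)}\le\epsilon\cdot\frac{\sum_i f(x_i')}{K}.$$

*(ii) At every consistent profile, every pure Nash equilibrium of the proportional mechanism has gross product at least $(1-\epsilon)\mathrm{OPT}(q,K)$. At the profile $rq$, it has gross product at least $(1-\epsilon)\mathrm{OPT}(rq,K)$.*

Part (i) uses only two profiles and holds however ties are broken. It is also linear in the payment. The loss therefore stays unbounded if the website may overspend by a constant factor, or if it draws $f$ at random and meets the budget only on average over that draw.

## 4 The Optimal Safe Mechanism

In this section we reduce the search for a safe function to a linear program.

A *layer* is a pair $(t,a)$ with threshold $t>0$ and thickness $a\ge0$. A *plan* $\pi$ is a finite list of layers $(t_j,a_j)$ that satisfies the capability constraint
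$$X(\theta):=\sum_{j:\,t_j\le\theta}a_j\le\theta\qquad\text{for all }\theta>0.\tag{3}$$
Table 1 defines the other quantities that we use.

**Table 1: Notation**

| Symbol | Definition | Meaning |
|---|---|---|
| $N(\theta)$ | $\#\{i:q_i\ge\theta\}$ | number of agents certain to have type at least $\theta$ |
| $p(\theta)$ | $\sum_{j:\,t_j\le\theta}a_j/t_j$ | reward of type $\theta$ under the plan |
| $V(\pi)$ | $\sum_j a_jN(t_j)=\sum_i X(q_i)$ | gross product at $q$ |
| $P_r(\pi)$ | $\sum_j a_jN(t_j/r)/t_j=\sum_i p(rq_i)$ | total payment at $rq$ |

The next two lemmas translate between plans and reward functions. They extend Lemmas 1 and 2 of [3] to types that do not occur in $q$.

**Lemma 1.** *For every plan there is a nondecreasing step function $f$ under which the largest best response of each type $\tau$ is $X(\tau)$, and $f(X(\tau))=p(\tau)$.*

**Lemma 2.** *Let $f$ be a reward function.*

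*(i) If $z$ and $y$ are best responses of types $t$ and $\tau$ respectively, and $t<\tau$, then $z\le y$ and $f(z)\le f(y)$.*

*(ii) Let $y_1,\dots,y_d$ be best responses of types $t_1<\dots<t_d$, and let $y_0=0$. The layers $(t_j,y_j-y_{j-1})$ form a plan with $X(t_j)=y_j$ and $p(t_j)\le f(y_j)$ for all $j$.*

**Theorem 2.** *For every $r\ge1$,*
$$\mathrm{ROB}_r(q,K)=\max\{V(\pi):\pi\text{ is a plan and }P_r(\pi)\le K\}.\tag{4}$$
*The maximum is attained by a plan whose thresholds are entries of $q$. For $r=1$ it equals $\mathrm{OPT}(q,K)$.*

*Proof.* Suppose that $P_r(\pi)\le K$. At a consistent profile, the function of Lemma 1 pays at most $\sum_i p(rq_i)\le K$, and the largest best responses sum to at least $\sum_iX(q_i)$. Hence $\mathrm{ROB}_r(q,K)\ge V(\pi)$.

Conversely, let $f$ be safe and let $x$ be a vector of best responses at $q$. Let $t_1<\dots<t_d$ be the distinct entries of $q$, and put $y_j=\max\{x_i:q_i=t_j\}$. The plan $\pi$ of Lemma 2(ii) satisfies $\sum_i x_i\le V(\pi)$. At the profile $rq$, let each agent whose type equals some $t_j$ choose $y_j$, and let the others choose any best response. By Lemma 2, agent $i$ receives at least $p(rq_i)$. Safety gives $P_r(\pi)\le K$. The feasible plans with thresholds $t_1,\dots,t_d$ form a compact polytope, so (4) holds and the maximum is attained among them.

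Now let $r=1$. Lemma 1 shows that (4) is at most $\mathrm{OPT}(q,K)$. For the other direction, take an optimal solution of (1) and form the layers
$$\Big(q_i,\ (x_i-x_{i-1})\frac{n-i+1}{N(q_i)}\Big),\qquad i=1,\dots,n.$$
They satisfy (3) because $n-i+1\le N(q_i)$. They have $V=\sum_i x_i$ and $P_1\le K$. ∎

Theorem 2 implies (2). Multiplying all thresholds and thicknesses by $s$ shows that $\mathrm{OPT}(sq,K)=s\,\mathrm{OPT}(q,K)$. If the types increase, so that $N$ becomes $N'\ge N$, then replacing $a_j$ by $a_jN(t_j)/N'(t_j)$ in an optimal plan preserves its gross product and payment. So $\mathrm{OPT}$ is monotone in the profile.

When $q_1<\dots<q_n$, put $x_i=X(q_i)$, $c_i=N(q_i/r)/q_i$ and $c_{n+1}=0$. The budget constraint of (4) becomes $\sum_i(c_i-c_{i+1})x_i\le K$, with positive coefficients. This is the form solved in [3], so their algorithm also finds the best safe function. It remains to determine how good that function is.

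## 5 An Exact Bound

We first describe the hard instances. We then show that no other instance is worse.

**Definition 3 (Chain).** A *chain* is a sequence of integers $1\le m_0\le m_1\le\cdots$ that is eventually equal to $n$. Its *index* is
$$\gamma=\min_{j\ge0}\ r^j\,\frac{m_{j+1}}{m_j}.$$
Its *profile* has $m_0$ agents of type $1$ and $m_j-m_{j-1}$ agents of type $r^{-j}$ for each $j\ge1$. We write $\Gamma(n,r)$ for the largest index of a chain.

The term for $j=0$ is at most $n$, so only terms with $r^j\le n$ can attain the minimum. The index therefore takes finitely many values, and $\Gamma$ is well defined. By induction on $j$, we have $\Gamma(n,r)\ge g$ exactly when the sequence
$$m_0=1,\qquad m_{j+1}=\max\{m_j,\lceil g\,r^{-j}m_j\rceil\}$$
never exceeds $n$.

**Lemma 3.** *Let $q$ be the profile of a chain with index $\gamma$. Every plan satisfies $V(\pi)\le P_r(\pi)/\gamma$. If $K\le m_0$, then $\mathrm{OPT}(q,K)=K$, and hence $\Lambda(n,K,r)\ge\gamma$.*

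**Theorem 3.** *For all $n\ge1$, $K>0$ and $r>1$,*
$$\Lambda(n,K,r)\le\Gamma(n,r)\le\exp\sqrt{2\delta\ln n}.$$
*The first inequality is an equality when $K\le1$.*

*Proof.* Write $\Gamma=\Gamma(n,r)$. If $K\le1$, Lemma 3 applies to every chain and gives $\Lambda\ge\Gamma$.

For the upper bound, fix $q$ and $K$. By Theorem 2 there is a plan $\pi$ with thresholds among the entries of $q$ such that $V(\pi)=\mathrm{OPT}(q,K)$ and $P_1(\pi)\le K$. For each of its layers $(t,a)$, the numbers $m_j=N(tr^{-j})$ form a chain. Choose $j$ with $r^jm_{j+1}/m_j\le\Gamma$, and replace the layer by
$$(t',a')=\Big(tr^{-j},\ \frac{a\,m_0}{\Gamma\,m_j}\Big).$$
Then
$$a'N(t')=\frac{aN(t)}{\Gamma},\qquad
\frac{a'N(t'/r)}{t'}=\frac{aN(t)}{t}\cdot\frac{r^jm_{j+1}}{\Gamma m_j}\le\frac{aN(t)}{t}.$$
So the new list $\pi'$ has $V(\pi')=\mathrm{OPT}(q,K)/\Gamma$ and $P_r(\pi')\le K$.

We check that $\pi'$ is a plan. Since $m_0\le m_j\le m_{j+1}$, we have $a'\le a/\Gamma$ and $r^j\le\Gamma$. The latter gives $t\le\Gamma t'$. Therefore
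$$\sum_{t'\le\theta}a'\le\frac1\Gamma\sum_{t\le\Gamma\theta}a\le\theta.$$
Theorem 2 now gives $\Lambda\le\Gamma$.

Finally, put $L=\ln\Gamma\ge0$. A chain with index $\Gamma$ has $\ln(m_{j+1}/m_j)\ge\max\{L-j\delta,0\}$ for all $j$. Summing over $j$,
$$\ln n\ge\sum_{j\ge0}\max\{L-j\delta,0\}\ge\int_0^{L/\delta}(L-u\delta)\,du=\frac{L^2}{2\delta}.\qquad∎$$

## 6 Tight Bounds for Larger Budgets

A large website pays for many posts. In this section we show that the loss is then governed by $n/K$, and that the constant $2$ in the exponent is sharp. The lower bound comes from the following chain.

**Lemma 4.** *Let $m,k\ge1$ be integers. If $n\ge r^{k(k+1)/2}\big(m+\sqrt{2/\delta}\big)$, there is a chain with $m_0=m$ and index at least $r^k$.*

Up to rounding, this chain has $m_j=m_k\,r^{-(k-j)(k-j+1)/2}$ for $j\le k$. As a function of the logarithm of the type, the count falls off like a Gaussian with variance $\delta$.

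For the upper bound we need the dual of (4).

**Lemma 5.** *(i) For every $q$ and $K$, there are a number $\lambda\ge0$ and a nonincreasing function $G:(0,\infty)\to[0,\infty)$ such that $\mathrm{ROB}_r(q,K)=\lambda K+\int_0^\infty G$ and*
$$N(\theta)\le G(\theta)+\frac{\lambda}{\theta}N(\theta/r)\qquad\text{for all }\theta>0.\tag{5}$$

*(ii) Let $\mu\ge0$, and let $H:(0,\infty)\to[0,\infty)$ be nonincreasing. If $N(\theta)\le H(\theta)+\mu N(\theta)/\theta$ for all $\theta>0$, then $\mathrm{OPT}(q,K)\le\mu K+\int_0^\infty H$.*

Iterating (5) converts the pair $(\lambda,G)$ into a pair $(\mu,H)$ with $\mu=r^k\lambda$. This gives the next lemma.

**Lemma 6.** *For every integer $k\ge1$,*
$$\Lambda(n,K,r)\le r^k\Big(1+\frac{n}{kK}\,r^{-k(k+1)/2}\Big).$$

The numerical bounds in the introduction follow from Lemmas 3, 4 and 6 with $m=10^3$. For $r=1.01$, take $k=52$ in both bounds. For $r=1.1$, take $k=16$ in the lower bound and $k=17$ in the upper bound.

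**Theorem 4.** *Let $0<K<n$, and put*
$$\ell=\ln\frac nK,\qquad \ell'=\max\Big\{0,\ \ln\frac{n}{\lceil K\rceil+\sqrt{2/\delta}}\Big\}.$$
*Then*
$$\sqrt{2\delta\ell'}-\frac{3\delta}{2}\ \le\ \ln\Lambda(n,K,r)\ \le\ \sqrt{2\delta\ell}+\delta+\sqrt{\frac{\delta}{2\ell}}.$$

*Proof.* For the lower bound, let $k\ge0$ be the largest integer with $\delta k(k+1)/2\le\ell'$. If $k\ge1$, Lemmas 3 and 4 with $m=\lceil K\rceil$ give $\Lambda\ge r^k$. This also holds for $k=0$, because $P_r\ge P_1$. By the maximality of $k$,
$$(k+3/2)^2>(k+1)(k+2)>2\ell'/\delta.$$
Hence $\ln\Lambda\ge k\delta\ge\sqrt{2\delta\ell'}-3\delta/2$.

For the upper bound, take $k=\lceil\sqrt{2\ell/\delta}\,\rceil$. Then $r^{k(k+1)/2}\ge n/K$, so Lemma 6 gives $\ln\Lambda\le k\delta+1/k$. This is at most the stated bound. ∎

**Corollary 1.** *(i) For fixed $r>1$ and $1\le K\le n/2$,*
$$\Lambda(n,K,r)=\Theta\Big(\exp\sqrt{2\delta\ln(n/K)}\Big),$$
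*with constants that depend only on $r$.*

*(ii) If $K\ge1$, $n/K\to\infty$ and $\delta\ln(n/K)\to c\in(0,\infty)$, then $\Lambda(n,K,r)\to e^{\sqrt{2c}}$.*

*Proof.* For $K\ge1$ we have $0\le\ell-\ell'\le\ln(2+\sqrt{2/\delta})$. Therefore
$$0\le\sqrt{2\delta\ell}-\sqrt{2\delta\ell'}\le\sqrt{2\delta\ln\big(2+\sqrt{2/\delta}\big)}.$$
The right side depends only on $\delta$ and tends to $0$ with $\delta$. Now apply Theorem 4, using $\ell\ge\ln2$ in (i) and $\delta\to0$ in (ii). ∎

So a growing website keeps its worst-case loss bounded only if its relative error shrinks at least as fast as a constant times $1/\ln(n/K)$, and this rate is enough.

## 7 A Random Shock

The guarantee in Definition 1 is evaluated at the least favorable profile. We now show that the loss remains unbounded when the website has a prior and cares about the average.

Let the true profile be $sq$, where $\ln s$ is uniform on $[0,\delta]$. The website chooses a safe function before $s$ is drawn. Let $\mathrm{AVG}_r(q,K)$ be the supremum of the expected gross product over safe functions. Ties do not affect this expectation. Indeed, by Lemma 2(i), the intervals spanned by the best responses of different types have disjoint interiors, so only countably many types have more than one best response.

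**Theorem 5.** *For fixed $r>1$ and $K>0$, as $n\to\infty$,*
$$\sup_{q\in(0,\infty)^n}\frac{\mathbb E\,[\mathrm{OPT}(sq,K)]}{\mathrm{AVG}_r(q,K)}=(1+o(1))\Big(1-\frac1r\Big)\ln n.$$

Here the hard instance has exponentially distributed types, truncated at the top. The upper bound again moves and thins each layer of the full-information optimum.

## Appendices

### Proof of Theorem 1

We use Theorem 2 and Lemmas 2 to 4, none of which depends on Theorem 1.

Let $\sigma=\sqrt r$. Choose integers $m\ge\max\{K,1/\epsilon\}$ and $k\ge1$ with $\sigma^k\ge1/\epsilon$. For large $n$, Lemma 4 with $\sigma$ in place of $r$ gives a chain with $m_0=m$ and index at least $1/\epsilon$. Let $q$ be its profile, also formed with $\sigma$. By Lemma 3, $\mathrm{OPT}(q,K)=K$.

(i) Let $t_1<\dots<t_d$ be the distinct entries of $q$. Let $\pi$ be the plan of Lemma 2(ii) for $y_j=\max\{x_i:q_i=t_j\}$. For an agent $i$, let $t_j$ be the largest threshold that is at most $\sigma q_i$. Then $t_j<rq_i$, so Lemma 2 gives
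$$f(x_i')\ge f(y_j)\ge p(t_j)=p(\sigma q_i).$$
By Lemma 3,
$$\sum_i x_i\le V(\pi)\le\epsilon P_\sigma(\pi)\le\epsilon\sum_i f(x_i').$$
Dividing by $K=\mathrm{OPT}(q,K)$ proves (i).

(ii) Let $s\in\{1,r\}$, and suppose that $\tau_i\ge sq_i$ for all $i$. Since $\mathrm{OPT}(sq,K)=sK$, it suffices to show that the gross product $Y$ of a pure equilibrium $x$ is at least $(1-1/m)sK$.

We have $Y>0$, since otherwise a tiny post would win the whole budget. Suppose that $Y<(1-1/m)sK$, and consider one of the $m$ agents with $q_i=1$. If $x_i=\tau_i$, then $x_i\ge s\ge sK/m>Y/m$. If $x_i<\tau_i$, the right derivative of her utility is nonpositive, so
$$\frac{K(Y-x_i)}{Y^2}\le\frac1{\tau_i}\le\frac1s.$$
This gives $x_i\ge Y(1-Y/(sK))>Y/m$. The qualities of these $m$ agents thus sum to more than $Y$, a contradiction. ∎

### Proof of Lemma 1

Merge layers with equal thresholds, delete layers of thickness zero, and order the rest so that $t_1<\dots<t_d$. Put $X_0=0$ and $X_j=a_1+\dots+a_j$, and define
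$$f(x)=\sum_{j\ge1:\,X_j\le x}\frac{a_j}{t_j}.$$
Utility is strictly decreasing along each step of $f$, so every best response is one of the points $X_j$. For type $\tau$, moving from $X_{j-1}$ to $X_j$ changes the utility by $a_j(1/t_j-1/\tau)$. This is nonnegative if $t_j\le\tau$ and negative otherwise. The point $X(\tau)$ is available to type $\tau$ by (3), so it is her largest best response. Its reward is $p(\tau)$. ∎

### Proof of Lemma 2

(i) Type $\tau$ can choose $z$, so
$$f(y)-f(z)\ge\frac{y-z}{\tau}.\tag{6}$$
If $y<z$, then type $t$ can choose $y$, so $f(z)-f(y)\ge(z-y)/t>(z-y)/\tau$. This contradicts (6). Hence $y\ge z$, and (6) gives $f(y)\ge f(z)$.

(ii) The thicknesses are nonnegative by (i), and $X(t_j)=y_j\le t_j$ gives (3). Type $t_l$ can choose $y_{l-1}$, so $f(y_l)-f(y_{l-1})\ge(y_l-y_{l-1})/t_l$. Summing over $l\le j$ and using $f(0)\ge0$ gives $f(y_j)\ge p(t_j)$. ∎

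### Proof of Lemma 3

A layer with threshold $t>1$ contributes nothing to $V$. If $r^{-j-1}<t\le r^{-j}$ with $j\ge0$, then $N(t)=m_j$ and $N(t/r)=m_{j+1}$. Hence
$$\frac{N(t/r)}{t}\ge r^jm_{j+1}\ge\gamma N(t).$$
Summing over the layers gives $P_r(\pi)\ge\gamma V(\pi)$.

All types are at most $1$, so $V(\pi)\le P_1(\pi)$ for every plan, and $\mathrm{OPT}(q,K)\le K$. If $K\le m_0$, the single layer $(1,K/m_0)$ is a plan with $V=P_1=K$. By Theorem 2, $\mathrm{OPT}(q,K)=K$ and $\mathrm{ROB}_r(q,K)\le K/\gamma$. ∎

### Proof of Lemma 4

Set $m_0=m$ and $m_{j+1}=\lceil r^{k-j}m_j\rceil$ for $0\le j<k$. Set $m_j=n$ for $j>k$. If $m_k\le n$, this is a chain. Its index is then at least $r^k$, by construction for the terms with $j<k$ and because $r^j\ge r^k$ for the other terms.

To bound $m_k$, let $g_j=\prod_{i=0}^{j-1}r^{k-i}=r^{j(2k-j+1)/2}$ for $0\le j\le k$. Then $m_{j+1}/g_{j+1}\le m_j/g_j+1/g_{j+1}$ for $j<k$, so
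$$m_k\le r^{k(k+1)/2}\Big(m+\sum_{j=1}^k\frac1{g_j}\Big).$$
Since $g_j\ge r^{j(k+1)/2}$,
$$\sum_{j=1}^k\frac1{g_j}\le\min\Big\{k,\ \frac1{r^{(k+1)/2}-1}\Big\}\le\min\Big\{k,\ \frac2{\delta k}\Big\}\le\sqrt{\frac2\delta}.$$
Therefore $m_k\le n$. ∎

### Proof of Lemma 5

(i) Let $t_1<\dots<t_d$ be the distinct entries of $q$. By Theorem 2, $\mathrm{ROB}_r(q,K)$ is the maximum of $\sum_j a_jN(t_j)$ over $a\ge0$ subject to
$$\sum_{l\le j}a_l\le t_j\quad(1\le j\le d),\qquad \sum_j a_j\frac{N(t_j/r)}{t_j}\le K.$$
Linear programming duality gives $w_1,\dots,w_d,\lambda\ge0$ with $\mathrm{ROB}_r(q,K)=\lambda K+\sum_j w_jt_j$ and
$$N(t_j)\le\sum_{l\ge j}w_l+\lambda\frac{N(t_j/r)}{t_j}\qquad(1\le j\le d).$$
Put $G(\theta)=\sum_{l:\,t_l\ge\theta}w_l$. Then $\int_0^\infty G=\sum_l w_lt_l$.

If $\theta>t_d$, then $N(\theta)=0$ and (5) holds. Otherwise let $t_j$ be the smallest threshold with $t_j\ge\theta$. We have $N(\theta)=N(t_j)$, $G(\theta)=G(t_j)$ and $N(\theta/r)/\theta\ge N(t_j/r)/t_j$. So (5) follows from the $j$th dual constraint.

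(ii) Take a plan with $V(\pi)=\mathrm{OPT}(q,K)$ and $P_1(\pi)\le K$, and sort its layers by threshold. Let $X_j=a_1+\dots+a_j$. By (3), $X_j\le t_j$, so $H\ge H(t_j)$ on the interval $(X_{j-1},X_j]$. These intervals are disjoint and have lengths $a_j$. Therefore
$$V(\pi)\le\sum_j a_jH(t_j)+\mu P_1(\pi)\le\int_0^\infty H+\mu K.\qquad∎$$

### Proof of Lemma 6

Fix $q$, write $R=\mathrm{ROB}_r(q,K)$, and take $\lambda$ and $G$ from Lemma 5(i). If $\lambda=0$, then Lemma 5(ii) with $\mu=0$ and $H=G$ gives $\mathrm{OPT}(q,K)\le R$. So assume $\lambda>0$, and put
$$\mu=r^k\lambda,\qquad\eta=n\,r^{-k(k+1)/2}.$$

Let $\theta>\mu$ and $\beta=\mu/\theta<1$. Apply (5) successively at $\theta,\theta/r,\dots,\theta/r^k$, and then use $N\le n$. This gives
$$N(\theta)\le\sum_{j=0}^k b_j\,G(\theta/r^j)+b_{k+1}\,n,\qquad b_j=\Big(\frac\lambda\theta\Big)^jr^{j(j-1)/2}=\beta^j\,r^{j(j-1)/2-jk}.$$
For $j\le k$ we have $b_j\le\beta^j$ and $G(\theta/r^j)\le G(\theta/r^k)$. Also $b_{k+1}n=\eta\beta^{k+1}$. Multiplying by $1-\beta$ and summing the geometric series,
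$$\Big(1-\frac\mu\theta\Big)N(\theta)\le G(\theta/r^k)+\eta\,\varphi(\theta/\mu),\qquad\text{where }\varphi(u)=u^{-k-1}-u^{-k-2}.\tag{7}$$

The function $\varphi$ increases up to $u_*=(k+2)/(k+1)$ and decreases afterwards. So $\bar\varphi(u)=\varphi(\max\{u,u_*\})$ is nonnegative and nonincreasing on $(0,\infty)$, and $\bar\varphi\ge\varphi$. Its integral is
$$u_*\varphi(u_*)+\int_{u_*}^\infty\varphi=\frac{u_*^{-k-1}}{k+1}+\Big(\frac{u_*^{-k}}{k}-\frac{u_*^{-k-1}}{k+1}\Big)\le\frac1k.$$

Put $H(\theta)=G(\theta/r^k)+\eta\,\bar\varphi(\theta/\mu)$. The hypothesis of Lemma 5(ii) holds for $\theta>\mu$ by (7), and for $\theta\le\mu$ because $H\ge0$. Hence
$$\mathrm{OPT}(q,K)\le\mu K+r^k\int_0^\infty G+\frac{\eta\mu}{k}=r^k\Big(R+\frac{\eta\lambda}{k}\Big).$$
The lemma follows because $\lambda\le R/K$. ∎

### Proof of Theorem 5

Let $M(\theta)=N(\theta/r)$ be the counting function of the profile $rq$, and let
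$$\bar M(\theta)=\mathbb E\,[N(\theta/s)]=\frac1\delta\int_0^\delta M(\theta e^v)\,dv=\frac1\delta\int_\theta^{r\theta}M(z)\,\frac{dz}z.$$
For a plan $\pi$, write
$$\bar V(\pi)=\mathbb E\sum_iX(sq_i)=\sum_j a_j\bar M(t_j),$$
and note that $P_r(\pi)=\sum_j a_jM(t_j)/t_j$. Since $\mathbb E[s]=(r-1)/\delta$,
$$\mathbb E\,[\mathrm{OPT}(sq,K)]=\frac{1-1/r}{\delta}\,\mathrm{OPT}(rq,K).$$
It therefore suffices to show that the supremum of $\mathrm{OPT}(rq,K)/\mathrm{AVG}_r(q,K)$ is $(1+o(1))\,\delta\ln n$.

*Lower bound.* For large $n$, put $m=\lceil K+\ln n\rceil$ and $A=\ln((n+1)/m)$. Then $A=(1+o(1))\ln n$. Define $q$ by
$$rq_i=\min\Big\{1,\ \frac1A\ln\frac{n+1}{i}\Big\},\qquad i=1,\dots,n.$$
The profile $rq$ has $m\ge K$ agents of the top type $1$. As in Lemma 3, $\mathrm{OPT}(rq,K)=K$.

For $0<t\le1$ we have $(n+1)e^{-At}\ge m$, so
$$M(t)=\lfloor(n+1)e^{-At}\rfloor\ge(1-1/m)(n+1)e^{-At}.$$
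For $t>1$ we have $M(t)=\bar M(t)=0$. Put $D=\delta A(1-1/m)$. For $0<t\le1$,
$$\bar M(t)\le\frac1{\delta t}\int_t^\infty(n+1)e^{-Az}\,dz\le\frac{M(t)}{D\,t}.$$
Thus every plan satisfies $\bar V(\pi)\le P_r(\pi)/D$.

Let $f$ be safe, and choose a best response $y(\tau)$ for each type $\tau$. By Lemma 2(i), $y$ is nondecreasing. Take a finite grid in $[\min_i q_i,\,1]$ that contains $\min_i q_i$ and all the numbers $rq_i$, and apply Lemma 2(ii) to the grid points. The resulting plan has $P_r(\pi)\le\sum_i f(y(rq_i))\le K$, so $\bar V(\pi)\le K/D$.

As the mesh of the grid tends to zero, $X(\tau)\to y(\tau)$ at every continuity point of $y$ in this interval. Bounded convergence gives $\mathbb E\sum_i y(sq_i)\le K/D$. The ratio is therefore at least $D=(1+o(1))\,\delta\ln n$.

*Upper bound.* Fix $0<\epsilon<\min\{\delta,1/2\}$, and put
$$\rho=\frac2\epsilon+\frac{\delta\ln(n\delta/\epsilon)}{1-2\epsilon}.$$
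Assume that $n$ is large enough that $\rho\ge\delta/\epsilon^2$. For any $q$, take an optimal full-information plan for $rq$ whose thresholds are entries of $rq$. Let $(t,a)$ be one of its layers, so that $M(t)\ge1$.

For $w\in[\epsilon,1-\epsilon]$, put $F(w)=\bar M(wt)$. Since $we^v\le1$ for $0\le v\le\epsilon$,
$$\frac\epsilon\delta M(t)\le F(w)\le n.\tag{8}$$
We claim that some $w\in[\epsilon,1-\epsilon]$ satisfies
$$M(wt)\le\rho\,w\,F(w).\tag{9}$$

Suppose not. The function $F$ is continuous and piecewise smooth, and $M(rwt)\le F(w)$. Outside a finite set of $w$, we get
$$-\frac{F'(w)}{F(w)}=\frac{M(wt)-M(rwt)}{\delta\,w\,F(w)}\ge\frac{\rho-1/w}{\delta}\ge\frac{\rho-1/\epsilon}{\delta}.$$
Integrating over $[\epsilon,1-\epsilon]$ gives
$$\ln\frac{F(\epsilon)}{F(1-\epsilon)}\ge\frac{(1-2\epsilon)(\rho-1/\epsilon)}{\delta}>\ln\frac{n\delta}{\epsilon}.$$
This contradicts (8), so the claim holds.

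Choose $w$ as in (9), and replace the layer by
$$(t',a')=\Big(wt,\ \frac{aM(t)}{\rho F(w)}\Big).$$
Then $a'\bar M(t')=aM(t)/\rho$, and (9) gives $a'M(t')/t'\le aM(t)/t$. By (8), $a'\le a\delta/(\rho\epsilon)$. Since $t\le t'/\epsilon$,
$$\sum_{t'\le\theta}a'\le\frac{\delta}{\rho\epsilon}\sum_{t\le\theta/\epsilon}a\le\frac{\delta\,\theta}{\rho\epsilon^2}\le\theta.$$

The new layers therefore form a plan with $P_r\le K$ and $\bar V=\mathrm{OPT}(rq,K)/\rho$. Lemma 1 turns it into a safe function, so the ratio is at most $\rho$. Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof. ∎
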